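# The size of branching proofs for lifted inequalities and random knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartvigsen and Zemel showed that validity is easy to decide for integral lifted inequalities of the knapsack polytope and co-NP-complete for nonintegral ones. We study the size of a branch-and-bound tree that proves validity, allowing branching on arbitrary integer disjunctions. For integral lifted inequalities $n^{O(\log n)}$ leaves suffice. Our main result concerns random knapsacks whose weights are independent and uniform in $\{1,\dots,M\}$, $M\ge n^32^n$, whose capacity is a fixed fraction of the total weight, and whose profits equal the weights. With probability tending to one, every tree that solves such a problem has $2^{\Omega(n)}$ leaves. This is optimal up to the constant in the exponent and covers Chvátal's instances of 1980. The bound persists, counting nodes and cuts, when split cuts and integral lifted cuts are allowed. Consequently, almost all of these polytopes have a facet that requires $2^{\Omega(n)}$ leaves. After two items are added, it yields a nonintegral lifted facet with the same property.

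**Keywords.** Knapsack polytope, lifting, facets, branch-and-cut, general disjunctions, proof complexity.

## 1. Introduction

Facets of the knapsack polytope are among the standard cutting planes of 0-1 programming, and the best known of them come from lifting minimal covers [3]. Their complexity has been studied largely through recognition problems. Zemel [26] and Hartvigsen and Zemel [17] showed that the validity of an integral lifted inequality can be decided in $O(n^2)$ time. It is also shown in [17] that nonintegral lifted inequalities are as difficult as general ones, whose validity is co-NP-complete. The conjecture of [17] that recognizing facets is $D^p$-complete was proved by Chen and Zhu [6].

These hardness results concern specially constructed instances, and they yield lower bounds only under complexity assumptions. For a cutting plane algorithm there is a more concrete question. Can the valid inequalities of a *typical* knapsack be established by a moderate amount of branching and cutting?

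The first answer is due to Chvátal [7]. He drew the weights at random from $\{1,\dots,10^{n/2}\}$, took half their sum as the capacity, and set the profits equal to the weights. He proved an exponential lower bound for algorithms that combine branching on variables, dynamic programming and simple divisibility tests. Hunsaker and Tovey [19] showed that simple lifted cover cuts do not remove the difficulty. Neither result allows general Gomory cuts or branching on general disjunctions.

For those stronger methods, lower bounds were obtained on other instances. Pudlák [23] treated Chvátal–Gomory cuts, Dash [10] treated split cuts, and Filmus, Hrubeš and Lauria [12] carried such bounds over to a specially constructed pair of inequalities. For general disjunctions, the bounds of [9,11] use exponentially many constraints or auxiliary continuous variables. Gläser and Pfetsch [16] proved a bound of $2^{\Omega(n^{1/6-\epsilon})}$ for clique-coloring programs, and of $2^{n^{\Omega(1)}}$ for random formulas of logarithmic width. We know of no published superpolynomial bound for general branching on Chvátal's instances.

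In this paper we determine the order of the exponent for these instances. Let the weights be independent and uniform in $\{1,\dots,M\}$ with $M\ge n^32^n$. Let the capacity be a fixed fraction of their sum, and let the profits equal the weights. We show that, with probability tending to one, every branch-and-bound tree needs $2^{\Omega(n)}$ leaves, whatever disjunctions it uses. We deduce an unconditional counterpart of the dichotomy in [17]. Integral lifted facets always have quasi-polynomial proofs, whereas nonintegral ones can require proofs of size $2^{\Omega(n)}$.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0-1 solutions of

$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where the data are positive integers. We consider inequalities

$$\sum_{j\in N}b_jx_j\le b_0 \tag{2}$$

with integer data. Facets are written in lowest terms.

A *minimal cover* is a minimal set $S\subseteq N$ of weight exceeding $a_0$. Inequality (2) is *lifted* from $S$ if a positive multiple of it has the form

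$$\sum_{j\in S}x_j+\sum_{j\in N\setminus S}c_jx_j\le |S|-1,\qquad c_j\ge0. \tag{3}$$

It is *integral* if the $c_j$ are integers.

A *refutation* of a system of linear inequalities in integer variables is a binary tree with the following properties. Each internal node branches on a disjunction $g\cdot x\le g_0$ or $g\cdot x\ge g_0+1$, where $g$ and $g_0$ are integral and of any magnitude. At each leaf, the system and the inequalities on the path have no common real solution. The *size* of the tree is its number of leaves. This is the Stabbing Planes system of [4].

A *proof* of (2) is a refutation of the system consisting of (1), $0\le x\le1$ and $b\cdot x\ge b_0+1$. Every valid inequality has a proof of size at most $2^n$. A branch-and-bound tree that maximizes $b\cdot x$ and finds the value $b_0$ is a proof of (2).

Cuts can be absorbed into this model. Suppose a cut $g\cdot x\le g_0$, scaled to integer data, is derived at a node and used below it. (A global cut is regarded as derived at the root.) If the system at the node together with $g\cdot x\ge g_0+1$ has a refutation of size $L$, we may replace the cut by a branching, at the price of $L$ leaves. For split cuts, which include Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts, we can take $L=2$.

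Table 1 lists the results. Its last three rows hold with probability tending to one in the random model of Section 1.

**Table 1**

| Inequality | Size of the smallest proof |
|---|---|
| any valid integral lifted inequality | $n^{O(\log n)}$ |
| $a\cdot x\le\max\{a\cdot y:y\in P\}$ | $2^{\Theta(n)}$ |
| some facet of $P$ | $2^{\Theta(n)}$ |
| some nonintegral lifted facet, after adding two items | $2^{\Theta(n)}$ |

The upper bound is elementary (Section 3). For the lower bound we write $x$ as a sum $x'(\alpha)+x''(\beta)$, where $\alpha$ and $\beta$ are strings whose coordinates have bounded independence. Section 4 treats the case of fully independent coordinates, and Section 5 transfers the conclusion to bounded independence. Section 6 derives a general lower bound, which Section 7 applies to random knapsacks.

Several ideas come from earlier work.

- The overall plan is Razborov's approximation method [24], applied to the triangles of [15,18]. Substituting sums for variables is close to the device of [12].
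- Lemma 4.2 is a removal lemma of the kind proved, with tower-type bounds, by Friedgut and Regev [13]. Our proof uses entropy contraction [1], in the spirit of [8].
- Bounded independence is used against small circuits in [5,25], and in combination with noise against extended formulations in [22].
- Repeating only the smaller subtree of a branching is due to [16]. We add a budget that removes a logarithmic loss from the exponent.

## 3. Proving integral lifted inequalities

In this section we show that an inequality with a small right-hand side has a short proof. The argument is a divide-and-conquer form of dynamic programming, similar to the treatment of parity formulas in [4].

**Lemma 3.1.** *Let the data of (1) and (2) be nonnegative integers. If (2) is valid, it has a proof of size at most $2(2b_0+4)^{\lceil\log_2n\rceil}$.*

**Proof.** For $I\subseteq N$ and $0\le p\le b_0+1$, let $W(I,p)$ be the least weight of a subset of $I$ with $b$-value at least $p$. Replace it by $a_0+1$ if it is larger or undefined. We refute the system
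$$b\cdot x_I\ge p,\qquad a\cdot x_I\le W(I,p)-1,\qquad 0\le x\le1 .$$
Validity means $W(N,b_0+1)=a_0+1$, so this suffices.

If $|I|=1$, branch on the variable. Otherwise divide $I$ into halves $I',I''$. Branch into the cases $b\cdot x_{I'}=q$ for $0\le q<p$, and $b\cdot x_{I'}\ge q$ for $q=p$. In each case $b\cdot x_{I'}\ge q$ and $b\cdot x_{I''}\ge p-q$. Moreover,
$$W(I,p)\le W(I',q)+W(I'',p-q).$$
One more branching, on $a\cdot x_{I'}\le W(I',q)-1$, therefore gives a system of the same type for $I'$ on one side and for $I''$ on the other. Each halving multiplies the size by at most $2(p+1)$. □

By an *integral lifted cut* at a node we mean a valid inequality (3) with integer coefficients for any knapsack constraint implied by the linear program at that node. Variables may be complemented. In particular, the constraint may be any aggregation of the current rows. Since the right-hand side of (3) is less than $n$, we obtain the following.

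**Theorem 3.2.** *Every valid integral lifted inequality has a proof of size $n^{O(\log n)}$. Every integral lifted cut can be replaced by branchings at the price of $n^{O(\log n)}$ leaves.*

## 4. Cleaning a function on a product space

In this section we introduce a random process and show that events which are rare along it can be made impossible by deleting few points.

Fix an integer $R\ge2$. The letters $c$ and $C$ denote positive constants, which may depend on $R$ and may change between occurrences.

Consider the path with vertices $0,\dots,2R$, in which edge $e$ joins $e-1$ and $e$. Put $\kappa_e=100^{e-2R-2}$. A particle chooses an edge uniformly, starts at its odd end at time $0$, and jumps to its even end at a random time in $(0,1)$. The jump time has constant density on each of $(0,\frac12)$ and $(\frac12,1)$. The densities are chosen so that, on edge $e$, the particle is at $e-1$ at time $\frac12$ with probability $\frac12+\kappa_e$. Its position is a Markov process, since the past is constant at an odd vertex and the future is constant at an even one.

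Let $Z_\sigma$ be the vector of positions of $n_0\le n$ independent particles at time $\sigma$. Every statement below has a *mirror image* under $\sigma\mapsto1-\sigma$, with the same proof.

A function *at time* $\sigma$ is a function of $Z_\sigma$, and its norms refer to the law of $Z_\sigma$. We write $F^{[\sigma]}=\mathbb E[F\mid Z_\sigma]$. A function has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates. Let $\Pi_d$ be the orthogonal projection onto these functions. We use two standard facts [21, Chapters 8 and 10].

**(F1)** Conditional expectation between two distinct times commutes with $\Pi_d$. There is $\lambda<1$, depending on the times, such that it multiplies the 2-norm by at most $\lambda^d$ on the kernel of $\Pi_d$. (Here $\lambda$ is the maximal correlation of the two positions of one particle. It is less than 1 because the path is connected.)

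**(F2)** For $0<\sigma<1$ and $q\ge2$ there is $C=C(\sigma,q)$ such that $\|F\|_q\le C^d\|F\|_2$ for every $F$ of degree at most $d$ at time $\sigma$.

Let $H$ be a set at time $\frac12$. Hölder's inequality and (F2) give $\|\Pi_d1_H\|_2\le C^d\Pr[H]^{3/4}$. By (F1),
$$\|1_H^{[1/4]}\|_2^2\le C^{2d}\Pr[H]^{3/2}+\lambda^{2d}\Pr[H].$$
Taking $d$ to be a small multiple of $\log(1/\Pr[H])$, we get

$$\|1_H^{[\sigma]}\|_2^2\le C\Pr[H]^{1+c}\qquad(\sigma\le\tfrac14). \tag{4}$$

Now fix $0<\tau\le\frac18$ and put $U=Z_\tau$, $W=Z_{1/2}$, $V=Z_{1-\tau}$. The biases $\kappa_e$ serve to make the constant in the next lemma strictly larger than $\frac12$.

**Lemma 4.1.** *Let $\mathcal E$ be an event determined by $(U,V)$. Put $d=\Pr[\mathcal E\mid U]$ and $v=\Pr[\mathcal E\mid U,W]$. Then*
$$\mathbb E[v\log(1/v)]\ge(\tfrac12+\kappa_1)\,\mathbb E[d\log(1/d)].$$

**Proof.** Condition on $U$, and write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$. It suffices to prove

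$$\mathbb E\operatorname{Ent}(f(V)\mid W)\ge(\tfrac12+\kappa_1)\operatorname{Ent}f(V)\qquad(f\ge0), \tag{5}$$

and to apply this to the indicator of $\mathcal E$.

Take first one particle. If it has already jumped, nothing is random. Otherwise let it be at vertex $i$. For $y\in\{i-1,i,i+1\}$, let $\pi_y=\Pr[V=y]$ and $\nu_y=\Pr[V=y,\,W=i]=h_y\pi_y$. Then
$$h_i=1,\qquad h_{i+1}=\tfrac12+\kappa_{i+1},\qquad h_{i-1}=\tfrac12-\kappa_i .$$
If $W\ne i$ then $V=W$. Scale $f$ to have $\nu$-average 1, and write $f(y)=1+u_y$. Put $\Psi(u)=(1+u)\log(1+u)-u$. The left side of (5) is $\sum\nu_y\Psi(u_y)$, while $\operatorname{Ent}f\le\sum\pi_y\Psi(u_y)$. So we need

$$\sum_y\nu_y\Psi(u_y)\Big(1-\frac{1/2+\kappa_1}{h_y}\Big)\ge0. \tag{6}$$

If $i=0$, which occurs only in the mirror image, every term is nonnegative. Otherwise the bracket is at least $-5\kappa_i$ for $y=i-1$, and at least $99\kappa_i$ for the other $y$.

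Let $\nu_*$ be the total mass of those other $y$, and let $u_*$ be their average of $u_y$. Since $\tau\le\frac18$, we have $\nu_*\le4\nu_{i-1}$. Also $\nu_{i-1}u_{i-1}=-\nu_*u_*$ and $u_{i-1},u_*\ge-1$. Hence $|u_{i-1}|\le4\min(1,|u_*|)$. The function $\Psi$ is convex and satisfies $\frac13\min(u^2,|u|)\le\Psi(u)\le u^2$. Therefore
$$\nu_{i-1}\Psi(u_{i-1})\le\nu_*|u_*||u_{i-1}|\le12\,\nu_*\Psi(u_*)\le12\sum_{y\ne i-1}\nu_y\Psi(u_y),$$
which gives (6).

Inequality (5) says that tilting the law of $V$ changes the law of $W$ by at most $\frac12-\kappa_1$ times as much, measured in relative entropy $D$ from the untilted law. This property passes to independent particles. Indeed, the chain rule and convexity give
$$D(W)\le\sum_jD(W_j\mid V_1,\dots,V_{j-1})\le(\tfrac12-\kappa_1)\sum_jD(V_j\mid V_1,\dots,V_{j-1})=(\tfrac12-\kappa_1)D(V).\quad\square$$

**Lemma 4.2.** *Let $\varphi,\psi$ be real functions with $\Pr[\varphi(U)<\psi(V)]=p$. There are sets $B,B'$ with*
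$$\Pr[U\in B]+\Pr[V\in B']\le C_\tau n^2p^{c}$$
*such that, almost surely, $\varphi(U)\ge\psi(V)$ whenever $U\notin B$ and $V\notin B'$. The constant $c$ does not depend on $\tau$.*

**Proof.** Let $\mathcal E=\{\varphi(U)<\psi(V)\}$ and assume $p>0$. Let $\Delta$ be the largest value of $\Pr[\mathcal E\mid U]$ or $\Pr[\mathcal E\mid V]$. Put $v=\Pr[\mathcal E\mid U,W]$ and $u=\Pr[\mathcal E\mid W,V]$. Lemma 4.1, its mirror image and Jensen's inequality give
$$(1+2\kappa_1)\log\frac1\Delta\le\mathbb E\Big[\log\frac1{uv}\,\Big|\,\mathcal E\Big]\le\log\Big(\frac1p\,\mathbb E\frac{1_{\mathcal E}}{uv}\Big).$$

Given $W$, the variables $U$ and $V$ are independent. Let $\bar u$ be the conditional probability, given $W$, of a $\varphi$-value at most $\varphi(U)$. Let $\bar v$ be that of a $\psi$-value at least $\psi(V)$. On $\mathcal E$ we have $u\ge\bar u$ and $v\ge\bar v$.

Any positive probabilities $p_1,p_2,\dots$ summing to one satisfy $\sum_ip_i/(p_1+\dots+p_i)\le1+\log(1/p_1)$. Here all positive probabilities are at least $e^{-C_\tau n}$. Hence $\mathbb E[1/(\bar u\bar v)]\le C_\tau n^2$, and
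$$\Delta\ge p^{1-c}/(C_\tau n^2),\qquad 1-c=1/(1+2\kappa_1).$$

Delete a point at which $\Delta$ is attained, by setting $\varphi=+\infty$ or $\psi=-\infty$ there. If this lowers $p$ to $p'$, the point has probability
$$(p-p')/\Delta\le C_\tau n^2(p^c-p'^c)/c .$$
Repeat until $p=0$, and add these bounds. □

From now on $\varepsilon=e^{-k}$, where $k$ is a small constant multiple of $n$ to be chosen later. We put $K=\lceil1/\varepsilon\rceil$ and assume that $n$ is sufficiently large.

**Lemma 4.3.** *There is $c_1\in(0,1]$, independent of $\tau$ and $k/n$, with the following property. For every real function $g$ at time $\frac12$, there are a function $h$ at time $\frac12$ with at most $K$ values, and sets $B,B'$ of probability at most $\varepsilon^{c_1}$, such that for every real $\theta$:*

*(i) if $z\notin B$ and $\Pr[g>\theta\mid U=z]\le2\varepsilon^{1/8}$, then $\Pr[h>\theta\mid U=z]=0$;*

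*(ii) if $z\notin B'$ and $\Pr[g\le\theta\mid V=z]\le2\varepsilon^{1/8}$, then $\Pr[h\le\theta\mid V=z]=0$.*

**Proof.** Let $\varphi(U)$ be the least value $y$ of $g$ with $\Pr[g>y\mid U]\le2\varepsilon^{1/8}$. Let $\psi(V)$ be the greatest value $y$ with $\Pr[g<y\mid V]\le2\varepsilon^{1/8}$. It suffices to arrange that, almost surely, $h(W)\le\varphi(U)$ for $U\notin B$ and $h(W)\ge\psi(V)$ for $V\notin B'$.

Choose a set $\Theta$ of at most $K$ quantiles of $g$, including its extreme values, so that each open gap $I$ of $\Theta$ has $\Pr[g\in I]\le2\varepsilon$. Round $\varphi$ down and $\psi$ up to $\Theta$, obtaining $\varphi^-$ and $\psi^+$.

Except with probability $4\varepsilon^{1/8}$ we have $\psi\le g\le\varphi$. If in addition $\varphi^-<\psi^+$, then $g$ and $\varphi$ lie in the same gap. By the Cauchy–Schwarz inequality and (4), this has probability at most
$$\sum_I\Pr[\varphi\in I]^{1/2}\,\big\|1_{\{g\in I\}}^{[\tau]}\big\|_2\le\Big(C\sum_I\Pr[g\in I]^{1+c}\Big)^{1/2}\le C\varepsilon^{c/2}.$$

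Apply Lemma 4.2 to $\varphi^-,\psi^+$ to obtain $B,B'$. Let $h(w)$ be the least $\varphi^-(z)$ over all $z\notin B$ with $\Pr[U=z,W=w]>0$, or $\max\Theta$ if there is no such $z$. The upper bound on $h$ holds by definition. The lower bound follows from Lemma 4.2, because $U$ and $V$ are independent given $W$. □

We also need to know that a short time interval has little effect on a conditional expectation.

**Lemma 4.4.** *For $r\ge2$, $0<\eta<1$ and $\sigma_*>0$ there is $\delta_*>0$ with the following property. Let $0\le\sigma_0<\sigma_1<\sigma_2\le\frac12$, with $\sigma_1-\sigma_0\le\delta_*$ and $\sigma_2-\sigma_0\ge\sigma_*$. Then every $F\ge0$ at time $\sigma_2$ satisfies*
$$\mathbb E\big[(F^{[\sigma_1]})^r\mid Z_{\sigma_0}\big]^{1/r}\le(F^{[\sigma_0]})^{1-\eta}\;\mathbb E[F^2\mid Z_{\sigma_0}]^{\eta/2}.$$

**Proof.** Condition on $Z_{\sigma_0}$ and let $1/p=1-\eta/2$. By Hölder's inequality it suffices to show $\|F^{[\sigma_1]}\|_r\le\|F\|_p$. Since $p\le r$, this inequality tensorizes by Minkowski's inequality, so we may take one particle.

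Normalize $\mathbb EF=1$. Then $F$ is bounded in terms of $\sigma_*$. Taylor's formula gives
$$\|F\|_p\ge1+c\operatorname{Var}F,\qquad\|F^{[\sigma_1]}\|_r\le1+C\operatorname{Var}F^{[\sigma_1]},$$
with constants depending on $r,\eta,\sigma_*$. The particle jumps between $\sigma_0$ and $\sigma_1$ with probability $O(\delta_*)$. Hence $\operatorname{Var}F^{[\sigma_1]}\le C\delta_*\operatorname{Var}F$, and the claim follows for small $\delta_*$. □

## 5. Passing to bounded independence

We now give up full independence at the two ends of the process. Fix $\rho>0$ and let $t=\lfloor\rho n\rfloor\le n_0$. A distribution $\mu$ of strings $\alpha$ is *$t$-wise correct at time 0* if any $t$ coordinates have the same law as in $Z_0$. Then $\mathbb E_\mu F=\mathbb EF$ whenever $F$ has degree at most $t$. We write $\nu$ for a distribution of strings $\beta$ that is $t$-wise correct at time 1.

The support of $\mu$ may be so small that the true conditional probabilities on it say nothing. We use a polynomial substitute. For a set $H$ at time $\frac12$, let
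$$p_H=\Pi_d1_H^{[1/4]},\qquad A_H=(p_H^2)^{[0]}.$$
Here $d=O(k)$ is chosen by (F1) so that $\|p_H-1_H^{[1/4]}\|_2\le\varepsilon^{20}$ for all $H$. Let $A'_H$ be the mirror image of $A_H$.

The first lemma lets us divide by a polynomial, although $\mu$ is correct only for polynomials.

**Lemma 5.1.** *For $0<\delta\le\frac12$ there are $\lambda<1$ and $q\ge4$ with the following property. Let $\Phi\ge1$ and $w$ have degree at most $D$ at time $\delta$, and let $2(j+D)\le t$. Then for every set $\mathcal A$ of strings,*
$$\mathbb E_\mu[1_{\mathcal A}w^{[0]}]\le\Big(\mathbb E_\mu[1_{\mathcal A}\Phi^{[0]}]\cdot\mathbb E[w^2/\Phi]\Big)^{1/2}+2\lambda^j\|\Phi\|_q\|w\|_2 .$$

**Proof.** Let $p$ be the projection of $w/\Phi$ onto degree at most $j$, with respect to the inner product $\mathbb E[\Phi fg]$. Then $\mathbb E[\Phi p^2]\le\mathbb E[w^2/\Phi]$, and $\Gamma=w-\Phi p$ satisfies $\Pi_j\Gamma=0$.

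Start the process from $\mu$ and apply the Cauchy–Schwarz inequality:
$$\mathbb E_\mu[1_{\mathcal A}(\Phi p)^{[0]}]^2\le\mathbb E_\mu[1_{\mathcal A}\Phi^{[0]}]\cdot\mathbb E_\mu(\Phi p^2)^{[0]}.$$
The last factor equals $\mathbb E[\Phi p^2]$, since its degree is at most $t$. This gives the first term.

For the same reason, and by (F1), $\mathbb E_\mu|\Gamma^{[0]}|\le\|\Gamma^{[0]}\|_2\le\lambda_0^j\|\Gamma\|_2$ for some $\lambda_0<1$. Hölder's inequality, (F2) and $\|p\|_2\le\|w\|_2$ give
$$\|\Phi p\|_2\le\|\Phi\|_q\,\|p\|_2^{1-4/q}\|p\|_4^{4/q}\le C^{4j/q}\|\Phi\|_q\|w\|_2 .$$
Choose $q$ so that $\lambda=\lambda_0C^{4/q}<1$. □

**Lemma 5.2.** *There are $\tau\in(0,\frac18]$ and $c_2,c_3>0$ such that the following holds for $k=c_2n$. Let $\Pr[U\in B]\le\varepsilon^{c_1}$. Consider at most $(K+1)^3$ triples $(H_0,H_1,H_2)$ of sets at time $\frac12$, each satisfying*
$$z\notin B,\quad\Pr[H_i\mid U=z]\le\varepsilon^{1/8}\ \ (i=1,2)\quad\Longrightarrow\quad\Pr[H_0\mid U=z]=0 .$$
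*Then, for all $\alpha$ outside a set of $\mu$-measure at most $\varepsilon^{c_3}$, each triple satisfies*
$$A_{H_1}(\alpha)\le\varepsilon,\quad A_{H_2}(\alpha)\le\varepsilon\quad\Longrightarrow\quad A_{H_0}(\alpha)\le\varepsilon .$$

**Proof.** We move from time $\tau$ to a time $\delta<\tau/2$, and then to time 0. Constants are fixed in the order in which they are chosen below. All degrees will be $O(k)$, and $c_2$ is chosen last so that they are at most $t/2$.

Fix a triple and let $F_i=p_{H_i}^2$. By (F2), $\|F_i\|_4\le\varepsilon^{-C_1}$ for some $C_1$. In this proof put $c=c_1/16$ and $\zeta=\varepsilon^{4C_1+80}$.

*Time $\tau$.* Add to $B$ all points at which $\mathbb E[(p_H-1_H^{[1/4]})^2\mid U]>\varepsilon^{20}$ for some $H$ in some triple. Each $H$ adds probability at most $\varepsilon^{20}$, so now $\Pr[U\in B]\le2\varepsilon^{c_1}$. Outside $B$ we have $\Pr[H_i\mid U]\le(F_i^{[\tau]})^{1/2}+\varepsilon^{10}$. Therefore, outside $B$,

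$$F_1^{[\tau]},F_2^{[\tau]}\le\varepsilon^{1/3}\quad\Longrightarrow\quad F_0^{[\tau]}\le\varepsilon^{20}. \tag{7}$$

*Time $\delta$.* Let $w=F_0^{[\delta]}$. Outside a set of probability $\zeta$ we have
$$\mathbb E[F_0^2\mid Z_\delta]\le\varepsilon^{-2C_1}/\zeta=:\varepsilon^{-C_2}.$$
At such a point, suppose that $F_1^{[\delta]},F_2^{[\delta]}\le\varepsilon^{1/2}$ and $1_B^{[\delta]}\le\varepsilon^c$. By Markov's inequality, (7) then applies with conditional probability at least $1-3\varepsilon^c$.

Choose $\eta\in(0,1)$ with $c/(2\eta)-C_2/2\ge21$. Choose $\tau$ so small that Lemma 4.4 applies, with this $\eta$ and $r=2$, to the times $\delta,\tau,\frac14$ for every $\delta<\tau$. The Cauchy–Schwarz inequality gives
$$w\le\varepsilon^{20}+(3\varepsilon^c)^{1/2}\,w^{1-\eta}\,\varepsilon^{-C_2\eta/2}.$$
If $w>2\varepsilon^{20}$, this yields $w\le12^{1/(2\eta)}\varepsilon^{21}$, a contradiction. So $w\le2\varepsilon^{20}$.

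Next we replace the condition on $B$ by a polynomial one. Let $p=\Pi_{d'}1_B^{[\tau/2]}$, with $d'=O(k)$ so large that $\|p-1_B^{[\tau/2]}\|_2\le\varepsilon\zeta$. Put $F_3=p^2$. Then $\mathbb EF_3\le2\varepsilon^{c_1}$, and $1_B^{[\delta]}\le(F_3^{[\delta]})^{1/2}+\varepsilon$ outside a set of probability $\zeta$.

Let $\theta_1=\theta_2=\varepsilon^{1/2}$ and $\theta_3=\varepsilon^{4c}$. We have shown that, outside a set of probability $2\zeta$, the three inequalities $F_i^{[\delta]}\le\theta_i$ imply $w\le2\varepsilon^{20}$. Choose an integer $r$ with $cr\ge2C_1+40$, and put
$$\Phi=1+\sum_{i=1}^3\Big(\frac{F_i^{[\delta]}}{\varepsilon^c\theta_i}\Big)^r .$$
If one of the three inequalities fails, then $\Phi\ge\varepsilon^{-cr}$. Hence

$$\mathbb E[w^2/\Phi]\le4\varepsilon^{40}+\varepsilon^{cr}\|w\|_2^2+(2\zeta)^{1/2}\|w\|_4^2\le7\varepsilon^{40}. \tag{8}$$

*Time 0.* Discard the strings with $F_3^{[0]}>\varepsilon^{8c}$. They have $\mu$-measure at most $2\varepsilon^{8c}$, and they do not depend on the triple.

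By (F2) and Markov's inequality, there is $C_3$ such that the strings with $(F_i^2)^{[0]}>\varepsilon^{-C_3}$ for some $i\in\{1,2,3\}$ have $\mu$-measure at most $\varepsilon^{19}$. Discard these as well.

Let $\mathcal A$ consist of the remaining strings with $A_{H_1},A_{H_2}\le\varepsilon$. On $\mathcal A$ we have $F_i^{[0]}\le\theta_i^2$ for $i=1,2,3$. Choose $\eta'$ and then $\delta$ so small that Lemma 4.4 gives, on $\mathcal A$,
$$\mathbb E\big[(F_i^{[\delta]})^r\mid Z_0\big]^{1/r}\le\theta_i^{2-2\eta'}\varepsilon^{-C_3\eta'/2}\le\varepsilon^c\theta_i .$$
Thus $\Phi^{[0]}\le4$ on $\mathcal A$.

By (F2), $\|\Phi\|_q\le\varepsilon^{-C}$ for the exponent $q$ of Lemma 5.1. That lemma, with a suitable $j=O(k)$, and (8) give
$$\mathbb E_\mu[1_{\mathcal A}A_{H_0}]\le(28\varepsilon^{40})^{1/2}+\varepsilon^{20}\le7\varepsilon^{20}.$$
So $A_{H_0}\le\varepsilon$ on $\mathcal A$, apart from a set of measure $7\varepsilon^{19}$. Over all triples we lose at most $2\varepsilon^{8c}+8(K+1)^3\varepsilon^{19}$, and we may take $c_3=4c$. □

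We fix the constants so that Lemma 5.2 and its mirror image both hold. Decreasing $c_2$ if necessary, we also have $\mu(\alpha)\le R^{-t}\le\varepsilon^2/4$ for each single string $\alpha$.

## 6. Bounding the size of refutations

In this section we turn the preceding lemmas into a lower bound for branching trees.

Consider a system of linear inequalities in $n$ integer variables. A *splitting* of it consists of

- $t$-wise correct distributions $\mu$ and $\nu$;
- sets $X$ and $Y$ with $\mu(X),\nu(Y)\ge0.99$;
- integer vectors $x(\alpha,\beta)=x'(\alpha)+x''(\beta)$, for $(\alpha,\beta)\in X\times Y$, with $x_j=(\beta_j-\alpha_j+1)/2$ for $j\le n_0$.

We require that every $x(\alpha,\beta)$ satisfy the system, except possibly for the bounds $0\le x_j\le1$, $j\le n_0$. Note that these bounds would hold if $(\alpha,\beta)$ were $(Z_0,Z_1)$.

We call the elements of $X$ *rows* and those of $Y$ *columns*. They will be deleted gradually, and $X,Y$ always denote what remains. A *step* is a deletion of measure at most $\varepsilon^{c_3}$ on each side.

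A *triangle* is a set of the form $\{(\alpha,\beta):\varphi(\alpha)\le\psi(\beta)\}$. For example, the pairs that violate a given linear inequality form a triangle. A *certificate* for $(\varphi,\psi)$ is a function $h$ at time $\frac12$, with at most $K$ values, such that
$$A_{\{h>\varphi(\alpha)\}}(\alpha)\le\varepsilon\quad(\alpha\in X),\qquad A'_{\{h\le\psi(\beta)\}}(\beta)\le\varepsilon\quad(\beta\in Y).$$
A triangle is *settled* if some pair $(\varphi,\psi)$ defining it has a certificate. Deletions preserve this property.

The violation triangle of each inequality of the system is settled from the start:

- for the empty triangle, take $\varphi=h=1$ and $\psi=0$;
- for $x_j\ge2$, take $\varphi=\alpha_j$, $\psi=\beta_j-3$ and $h(z)=z_j-1$;
- for $x_j\le-1$, take $\varphi=-\alpha_j$, $\psi=-\beta_j-3$ and $h(z)=-z_j-1$.

In each case the sets involved depend on at most one coordinate. The projections are therefore exact, and the relevant values of $A$ and $A'$ are zero.

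For an integer-valued function $\omega$ on rows and columns, put
$$T(\omega)=\{\omega(\alpha)<\omega(\beta)\},\qquad D(\omega)=\{\omega(\alpha)=\omega(\beta)\}.$$
The level sets of $\omega$ are its *classes*. The *measure* of a class is the $\mu$-measure of its rows.

**Lemma 6.1.** *(a) If the triangle $\{\varphi\le\psi\}$ lies in the union of two settled triangles, then $(\varphi,\psi)$ can be given a certificate in one step.*

*(b) If $T(\omega)$ is settled and every class has measure at most $\varepsilon^2$, then $T(\omega)\cup D(\omega)$ can be settled in two steps.*

**Proof.** (a) Let $h_i$ be a certificate for $(\varphi_i,\psi_i)$, $i=1,2$. Define
$$g(z)=\min\{\varphi(\alpha):\alpha\in X,\ \varphi_1(\alpha)\ge h_1(z),\ \varphi_2(\alpha)\ge h_2(z)\},$$
where an empty minimum is a number exceeding all values of $\varphi$ and $\psi$. Clearly
$$\{g>\varphi(\alpha)\}\subseteq\{h_1>\varphi_1(\alpha)\}\cup\{h_2>\varphi_2(\alpha)\}.$$
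Suppose $h_i(z)>\psi_i(\beta)$ for both $i$. Then each $\alpha$ in the minimum makes $(\alpha,\beta)$ lie in neither settled triangle, so $\varphi(\alpha)>\psi(\beta)$. Thus
$$\{g\le\psi(\beta)\}\subseteq\{h_1\le\psi_1(\beta)\}\cup\{h_2\le\psi_2(\beta)\}.$$

Let $h$ be obtained from $g$ by Lemma 4.3. The triples
$$\big(\{h>\varphi(\alpha)\},\ \{h_1>\varphi_1(\alpha)\},\ \{h_2>\varphi_2(\alpha)\}\big),\qquad\alpha\in X,$$
number at most $(K+1)^3$ and satisfy the hypothesis of Lemma 5.2. The same holds for columns. After the exceptional rows and columns are deleted, $h$ is a certificate.

(b) By (a), obtain a certificate $h$ for $(\omega,\omega-\frac12)$. Delete each row $\alpha$ for which $h$ has a value in $(\omega(\alpha)-\frac12,\omega(\alpha)]$. These rows lie in at most $K$ classes, of total measure at most $2\varepsilon$. Then $h+\frac12$ is a certificate for $(\omega,\omega)$. □

**Lemma 6.2.** *Let $q\ge2$ and $r\ge0$ be integers, and let $v$ be a node of a refutation with $L$ leaves below it. Suppose that*

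*(i) $T(\omega)$ is settled;*

*(ii) for each inequality on the path to $v$, the pairs in $D(\omega)$ that violate it lie in a settled triangle;*

*(iii) every class has measure at most $\varepsilon^2(4/3)^r$.*

*Then $T(\omega)\cup D(\omega)$ can be settled in at most $f(L,r)=2nL^q\big(\frac q{q-1}\big)^r$ steps.*

**Proof.** We use induction on $L$. Suppose $v$ is a leaf. By Farkas' lemma, positive multiples of at most $n+1$ inequalities at $v$ sum to $0\le-1$. Let $T_i$ consist of $T(\omega)$ and the pairs in $D(\omega)$ that violate the $i$th partial sum. Ordering each class by this partial sum shows that $T_i$ is a triangle. It lies in the union of $T_{i-1}$ and a settled triangle, where $T_0=T(\omega)$. The last $T_i$ is $T(\omega)\cup D(\omega)$, so $n+1$ steps suffice.

Otherwise let $v$ have children $v_1,v_2$ with $L_1\le L_2$ leaves. Order the rows and columns of each class linearly, so that $\alpha$ precedes $\beta$ exactly when $x(\alpha,\beta)$ satisfies the branching inequality of $v_1$.

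Put $\omega_0=\omega$. For $i<r$, obtain $\omega_{i+1}$ by cutting each class of $\omega_i$ into an initial part $E'$ and a final part $E''$. Since a row has measure at most $\varepsilon^2/4$, we can arrange that the classes of $\omega_i$ have measure at most $\varepsilon^2(4/3)^{r-i}$.

Suppose $T(\omega_i)$ is settled. Define $\tilde\omega$ by replacing each class of $\omega_i$ with three consecutive classes,
$$Y\cap E',\qquad(X\cap E')\cup(Y\cap E''),\qquad X\cap E''.$$
Then $T(\tilde\omega)=T(\omega_i)$ and $T(\tilde\omega)\cup D(\tilde\omega)=T(\omega_{i+1})$. All pairs in $D(\tilde\omega)$ belong to $D(\omega)$ and satisfy the inequality of $v_1$. The induction hypothesis at $v_1$ therefore settles $T(\omega_{i+1})$ in $f(L_1,r-i)$ steps.

After $r$ rounds, Lemma 6.1(b) settles $T(\omega_r)\cup D(\omega_r)$. Since $x(\alpha,\beta)$ is integral, this triangle contains every pair of $D(\omega)$ that violates the inequality of $v_2$. So the induction hypothesis applies to $v_2$ and $\omega$. The total number of steps is at most
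$$\sum_{i<r}f(L_1,r-i)+2+f(L_2,r)\le2n\big((q+1)L_1^q+L_2^q\big)\Big(\frac q{q-1}\Big)^r\le f(L_1+L_2,r).\quad\square$$

**Theorem 6.3.** *For every $R\ge2$ and $\rho>0$ there is $c>0$ such that, for large $n$, every refutation of a system that has a splitting has size at least $2^{cn}$.*

**Proof.** Let the refutation have size $L$. Apply Lemma 6.2 at the root, with $\omega$ constant and $r=\lceil7k\rceil$. Choose the constant $q$ so that $(q/(q-1))^r\le\varepsilon^{-c_3/2}$. This settles $X\times Y$. One more step gives a certificate $h$ for $\varphi=\psi=0$. On each side the measure deleted is at most $3nL^q\varepsilon^{c_3/2}$.

One of the sets $\{h>0\}$ and $\{h\le0\}$ has probability at least $\frac12$. By symmetry, suppose it is $H=\{h>0\}$. Let $F=p_H^{[0]}$. Then $\mathbb E_\mu F\ge\frac12$ and $\mathbb E_\mu F^2\le1$. By the Cauchy–Schwarz inequality, $F\ge\frac14$ on a set of $\mu$-measure at least $\frac1{16}$.

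On this set $A_H\ge F^2>\varepsilon$, so none of its elements is a remaining row. Hence
$$3nL^q\varepsilon^{c_3/2}\ge\tfrac1{16}-0.01.$$
Since $\varepsilon=e^{-c_2n}$, the theorem follows. □

## 7. Proving general facets and valid inequalities

We now return to the knapsack problem. Fix $0<\gamma<1$ and let $M\ge n^32^n$. Let $a_1,\dots,a_n$ be independent and uniform in $\{1,\dots,M\}$, and put
$$a_0=\Big\lfloor\gamma\sum_ja_j\Big\rfloor,\qquad G=2n^2+\lceil M/4^n\rceil .$$
The phrase *with high probability* means with probability tending to one as $n\to\infty$, uniformly in $M$.

We use the following theorem of Lueker [20]. Let $\xi_1,\dots,\xi_m$ be independent and uniform in $(0,1)$, and fix $\chi>0$. Consider the largest distance from a point of $[\chi m,(\frac12-\chi)m]$ to the set of subset sums of the $\xi_j$. Its expectation is exponentially small in $m$.

**Lemma 7.1.** *There are $R$ and $\rho$, depending only on $\gamma$, such that with high probability the system*

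$$a_0-G\le a\cdot x\le a_0,\qquad0\le x\le1 \tag{9}$$

*has a splitting.*

**Proof.** Write $a_j=\lceil M\xi_j\rceil$, with $\xi_j$ independent and uniform in $(0,1)$. Put
$$\bar\gamma=\min(\gamma,1-\gamma),\qquad n_0=\lfloor\bar\gamma n/2\rfloor,\qquad R=\lceil2^{10/\bar\gamma}\rceil,\qquad w=\tfrac12\,4^{-n}.$$
Divide the items after the first $n_0$ into nearly equal sets $N_1,N_2$. The variables in $N_1$ will be 0-1 functions of $\alpha$, and those in $N_2$ will be 0-1 functions of $\beta$.

For $j\le n_0$ we have $x_j-\gamma=v_j(\alpha)+v_j'(\beta)$, where
$$v_j=(1-\alpha_j-\gamma)/2,\qquad v'_j=(\beta_j-\gamma)/2 .$$
These numbers are never zero. Let $\Lambda(\alpha)=\sum_{j\le n_0}\xi_jv_j(\alpha)$, and define $\Lambda'(\beta)$ similarly. Let $\ell,\ell'$ be their means over $\xi$, $Z_0$ and $Z_1$. Put $z=-(\ell+\ell')/2=n_0(2\gamma-1)/8$.

For $I\subseteq N_1$ let $s(I)=\sum_{j\in I}\xi_j-\gamma\sum_{j\in N_1}\xi_j$. Call $\alpha$ *admissible* if for some $I$

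$$\Lambda(\alpha)+s(I)\in[y-w,\,y],\qquad y=\ell+z-\frac{n^2}{2M}. \tag{10}$$

In that case let $x$ be the indicator of $I$ on $N_1$. Treat $\beta$ in the same way, using $\Lambda'$, $\ell'$ and $N_2$.

For an admissible pair,
$$\sum_j\xi_j(x_j-\gamma)\in[-n^2/M-2w,\ -n^2/M].$$
Also $a\cdot x-a_0=M\sum_j\xi_j(x_j-\gamma)+O(n)$, because $|x_j|\le R$. Hence $a_0-G\le a\cdot x\le a_0$. It remains to find a $t$-wise correct $\mu$ under which $\alpha$ is admissible with probability $1-o(1)$. The argument for $\nu$ is the same.

*Choosing windows.* With high probability, $\gamma\sum_{N_1}\xi_j+z$ is at distance at least $\bar\gamma n/8-o(n)$ from both ends of $[0,|N_1|/2]$. By Lueker's theorem there is $\eta\in(0,1)$ such that, with high probability, every point within $2n^{2/3}$ of $z$ is within $Q/4$ of some $s(I)$, where $Q=2^{-\eta n}$. Fix such values of $\xi_j$, $j\in N_1$.

Divide the line into cells of length $Q$, and choose an interval of length $w$ inside each cell. In cells that meet $[\ell-n^{2/3},\ell+n^{2/3}]$, choose it of the form $[y-s(I)-w,\ y-s(I)]$. Let $\mathcal W$ be the union of the chosen intervals, and put
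$$f(\alpha)=(Q/w)\,1[\Lambda(\alpha)\in\mathcal W].$$

*Approximate correctness.* We take expectations over $\xi_1,\dots,\xi_{n_0}$. Conditioning on all but one of them gives $\mathbb E_\xi f(\alpha)=1+O(Q)$.

Suppose $v(\alpha)$ and $v(\tilde\alpha)$ are not proportional. Condition on all but two of the $\xi_j$, chosen to give a nonzero minor. Then $(\Lambda(\alpha),\Lambda(\tilde\alpha))$ is uniform on a translate of one of finitely many parallelograms. The set $\mathcal W\times\mathcal W$ fills the fraction $(w/Q)^2$ of every square cell. Hence $\mathbb E_\xi f(\alpha)f(\tilde\alpha)=1+O(Q)$. For proportional vectors this expectation is $O(Q/w)$.

Let $t\le n_0/2-1$, and prescribe the values of $Z_0$ on a set $J$ with $|J|\le t$. Two independent completions give proportional vectors with probability at most $R^{-(n_0-t-1)}\le w$. Therefore
$$\mathbb E_\xi\big(\mathbb E[f(Z_0)\mid(Z_0)_J]-1\big)^2=O(Q).$$
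Choose $\rho$ so small that $(2R+2)^t\sum_{i\le t}\binom ni\le Q^{-1/8}$. By Markov's inequality and a union bound, with high probability all these conditional means are within $Q^{1/4}$ of 1.

*Exact correctness.* We correct the low-degree part, as in [2]. Let $e=\Pi_t(f-1)$. The orthogonal component of $f-1$ on $J$ is an alternating sum of $2^{|J|}$ conditional means. Hence $|e|\le Q^{1/8}$ everywhere. Let $\mu$ have density
$$\frac{f-e+Q^{1/8}}{1+Q^{1/8}}$$
with respect to the law of $Z_0$. This density is nonnegative, and its image under $\Pi_t$ is 1. So $\mu$ is $t$-wise correct, and $\mu(f=0)\le2Q^{1/8}$.

Finally, $\Lambda$ has variance $O(n)$ under $\mu$, and with high probability its mean is $\ell+O(n^{0.6})$. By Chebyshev's inequality, $|\Lambda-\ell|\le n^{2/3}$ with $\mu$-probability $1-o(1)$. Every such $\alpha$ with $f(\alpha)>0$ satisfies (10). □

Our main result now follows from Theorem 6.3.

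**Theorem 7.2.** *For every $0<\gamma<1$ there is $c>0$ with the following property. Let $M\ge n^32^n$, let the $a_j$ be independent and uniform in $\{1,\dots,M\}$, and let $a_0=\lfloor\gamma\sum a_j\rfloor$. Then, with high probability:*

*(a) The inequality $a\cdot x\le a_0-G-1$ is valid for $P$, and every proof of it has size at least $2^{cn}$.*

*(b) Every branch-and-cut tree that solves $\max\{a\cdot x:\ a\cdot x\le a_0,\ x\in\{0,1\}^n\}$, using general disjunctions, split cuts and integral lifted cuts, has at least $2^{cn}$ nodes and cuts in total.*

**Proof.** If a 0-1 vector $x$ satisfies (9), then $|\sum a_j(x_j-\gamma)|\le G+1$. Conditioning on $a_2,\dots,a_n$ shows that this has probability $O(G/M)$. Since $2^nG/M=O(1/n)$, the inequality in (a) is valid with high probability. A proof of it is a refutation of (9), so (a) follows from Lemma 7.1 and Theorem 6.3.

The optimal value is at most $a_0-G-1$, so a tree as in (b) also refutes (9). By Section 2 and Theorem 3.2, each of its cuts can be replaced by $n^{O(\log n)}$ leaves. Decreasing $c$ gives (b). □

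Chvátal's instances are the case $\gamma=\frac12$, $M=10^{n/2}$. The theorem places no upper bound on $M$. This does not conflict with the short certificates of Furst and Kannan [14] for most subset sum equations with very large coefficients. Such a certificate excludes one value of $a\cdot x$, while a proof of optimality must exclude the whole interval in (9).

We finally consider facets.

**Theorem 7.3.** *Under the assumptions of Theorem 7.2 there is $c>0$ such that, with high probability:*

*(a) $P$ has a facet (2), every proof of which has size at least $2^{cn}$. This facet has $b_0\ge2^{\Omega(n/\log n)}$.*

*(b) The polytope $P'$, obtained by adding two items of weight $a_0$, has a lifted facet every proof of which has size at least $2^{cn}$. This facet is not integral with respect to any minimal cover.*

**Proof.** With high probability $a_j\le a_0$ for all $j$, so $P$ is full-dimensional. The inequality of Theorem 7.2(a) is then implied by at most $n$ facets. Branch on these facets in turn, and refute the violating side of each by a smallest proof. This proves the inequality, with size at most one more than the sum of the sizes of those proofs. So one of the facets requires size $2^{\Omega(n)}$. It is not a bound $x_j\ge0$, and hence it has $b\ge0$ and $b_0>0$. Lemma 3.1 gives the estimate for $b_0$.

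For (b) we use the construction of [17, Lemma 4.1]. The inequality
$$\sum_{j\in N}b_jx_j+b_0x_{n+1}+b_0x_{n+2}\le b_0$$
is a facet of $P'$, lifted from the minimal cover $\{n+1,n+2\}$. Setting $x_{n+1}=x_{n+2}=0$ in a proof of it gives a proof of (2). It is not integral, because an integral lifted inequality in lowest terms has right-hand side less than $n+2$. □

The constants $c$ obtained here are very small, and we have not tried to improve them. It remains open whether the random polytope $P$ itself, without the two extra items, has a lifted facet that requires proofs of exponential size.
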